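\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\title[Consensus and Flocking with Pair-Dependent Memory]{Sharp Conditions for Consensus and Flocking under Pair-Dependent Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{34K13, 34K25, 45J05, 45M05, 93D50.}
\keywords{Fading memory, Consensus, Flocking, Periodic solutions.}

\begin{document}

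\begin{abstract}
We study Hegselmann--Krause and Cucker--Smale systems in which each pair of agents remembers its past interaction, including the communication weight $\psi$, through its own kernel. The weight is positive, nonincreasing and Lipschitz. The kernels are symmetric, couple all pairs, and satisfy the Dafermos condition. We determine the weights that give consensus or flocking for every number of agents, every such family of kernels and every initial history. For consensus, in any dimension, the condition is that $r\psi(r)$ be nondecreasing. For flocking on the line it is $\int_0^\infty\psi=\infty$. For flocking in dimension at least two it is that $\psi$ be constant: for any other weight there are exponential kernels, with forgetting rates whose ratios are as close to one as we wish, under which twelve agents can oscillate periodically. In the positive cases convergence is exponential, with no smallness assumption on the memory or the data.
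\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Two standard descriptions of collective behavior are the continuous-time Hegselmann--Krause model of opinion formation \cite{HK} and the Cucker--Smale model of flocking \cite{CS}. For $N$ agents in $\R^n$ they read, respectively,
\[
\dot x_i=\sum_{k\ne i}\psi(\|x_k-x_i\|)(x_k-x_i),
\qquad
\ddot x_i=\sum_{k\ne i}\psi(\|x_k-x_i\|)(\dot x_k-\dot x_i),
\]
where the communication weight $\psi$ is positive and nonincreasing. The first system always reaches consensus. The second flocks for all data exactly when $\int_0^\infty\psi=\infty$, in every dimension \cite{HaLiu}.

A delay that affects only the information received from other agents does not destroy unconditional flocking \cite{Cartabia}. Reaction delays, which also affect the agent's own state, are harder because they admit no maximum principle. Haskovec and Markou \cite{HM} proved flocking for a distributed reaction delay with one common kernel, under smallness conditions on the moments of the kernel and on the initial velocity fluctuation. The recent consensus and flocking theorems of Continelli, Haskovec and Pignotti \cite{CHP} for pointwise delays also require the delays to be small in terms of the data.

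Pignotti and Wang \cite{PW} found a setting in which no smallness is needed. Their Model I is
\begin{equation}\label{eq:PW}
\dot x_i(t)=\sum_{k\ne i}\int_0^\infty g_{ik}(s)\,(x_k-x_i)(t-s)\,ds,
\end{equation}
and their Model III is the same equation for velocities. Each pair has its own convex kernel $g_{ik}=g_{ki}$, of arbitrary strength and time scale, and convergence is always exponential. This remains true for every $\psi$ when an instantaneous interaction is added (their Models II and IV). In all four models the memory is linear: $\psi$ never enters the integral, so a distant neighbor leaves as strong a trace as a close one.

We ask for which weights this indifference to the kernels persists when agents remember the interaction that they actually experienced. With $\psi_{ik}(t):=\psi(\|x_k(t)-x_i(t)\|)$, and continuing the numbering of \cite{PW}, we consider the following systems.

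\medskip
\noindent\textbf{Model V (First-Order Weighted Memory):}
\begin{equation}\label{eq:V}
\dot x_i(t)=\sum_{k\ne i}\int_0^\infty g_{ik}(s)\,\psi_{ik}(t-s)\,(x_k-x_i)(t-s)\,ds.
\end{equation}

\noindent\textbf{Model VI (Second-Order Weighted Memory):}
\begin{equation}\label{eq:VI}
\dot x_i=v_i,\qquad
\dot v_i(t)=\sum_{k\ne i}\int_0^\infty g_{ik}(s)\,\psi_{ik}(t-s)\,(v_k-v_i)(t-s)\,ds.
\end{equation}

For constant $\psi$ these are Models I and III. For equal kernels, \eqref{eq:VI} is the equation of \cite{HM}. We keep the hypotheses of \cite{PW} on $\psi$ and $g_{ik}$ (Assumptions \ref{as:psi} and \ref{as:g} below). We call consensus or flocking \emph{universal} for $\psi$ if it occurs for all $N$, all such kernels and all initial data. The table gives the complete answer, with the memoryless one for comparison.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
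 & no memory & universal if and only if & $\psi=(1+r^2)^{-\beta}$\\ \hline
consensus, $n\ge1$ & every $\psi$ & $r\psi(r)$ nondecreasing & $0\le\beta\le1/2$\\
flocking, $n=1$ & $\int\psi=\infty$ & $\int\psi=\infty$ & $0\le\beta\le1/2$\\
flocking, $n\ge2$ & $\int\psi=\infty$ & $\psi$ constant & $\beta=0$
\end{tabular}
\end{center}

Thus memory creates a threshold for consensus where there was none, and it separates the line from the plane for flocking. In the first and third rows the obstruction is a periodic solution with exponential kernels. Such solutions cannot exist if the kernels are proportional to one another, nor, by \cite{PW}, if $\psi$ is constant. They need pair dependence and nonlinearity together.

The proofs have three ingredients.
\begin{enumerate}
\item[(i)] \textbf{A history energy for convex potentials.} The classical theory of nonlinear Volterra equations with a convex kernel \cite{Levin,MW} covers gradient systems with a common kernel. To allow a different kernel on each pair, we compare present and past relative positions by the Bregman divergence of the pair potential. This use of convexity is related to the multipliers of Zames and Falb \cite{ZF} and to the chain-rule identity for convolution operators in \cite{GLS,Zacher}. On the line we combine it with the first-order reduction of the Cucker--Smale model from \cite{HPZ,HKPZ}.
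\item[(ii)] \textbf{A criterion for periodic solutions.} Two agents with a long exponential memory form a weakly damped oscillator. If weak couplings supply positive average power to each of several such oscillators, their internal kernels can be tuned to give an exact periodic solution. The idea is the classical energy balance of perturbation theory; see, e.g., \cite{Hale}. We prove a version that needs only Lipschitz regularity.
\item[(iii)] \textbf{Configurations that generate power.} Finding couplings as in (ii) for \emph{every} weight outside the stated classes is the main part of the work. For Model V we build a chain of oscillators that holds one pair at a distance where $r\psi(r)$ decreases. For Model VI we use the fact that the form $\psi(\|z\|)\,dz$ is not exact in the plane.
\end{enumerate}

Memory-induced oscillations in other multi-agent systems have been obtained by Crane \cite{Crane} through Hopf bifurcation from consensus. That route is closed here, since the linearization of \eqref{eq:V} at consensus has the form \eqref{eq:PW} and is always stable. Periodic orbits are also known for the discrete-time Hegselmann--Krause model with heterogeneous radii \cite{ET,HOW}. Those interactions are not reciprocal, whereas ours are.

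Section \ref{sec:pre} contains the assumptions and some elementary facts, and Section \ref{sec:main} states the results. Section \ref{sec:tools} proves the criteria (i) and (ii). Sections \ref{sec:first} and \ref{sec:second} treat Models V and VI, and Section \ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, with $N\ge2$. The Euclidean norm on $\R^n$ and $(\R^n)^N$ is $\|\cdot\|$, and $Z:=\{x\in(\R^n)^N:\sum_ix_i=0\}$. We set
\[
(g*F)(t):=\int_0^\infty g(s)F(t-s)\,ds,\qquad
\Psi(z):=\int_0^z\psi(|r|)\,dr\quad(z\in\R),
\]
and $\Psi_\infty:=\int_0^\infty\psi\in(0,\infty]$. The mean of a periodic function $F$ is $\av F$. The next two assumptions are those of \cite{PW} and hold throughout.

\begin{assumption}[Weight]\label{as:psi}
The function $\psi:[0,\infty)\to(0,\infty)$ is Lipschitz and nonincreasing.
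\end{assumption}

\begin{assumption}[Admissible kernels]\label{as:g}
For $i\ne k$, the kernel $g_{ik}=g_{ki}\in C^2([0,\infty))$ satisfies $g_{ik}(0)>0$ and tends to $0$ at infinity. Moreover, for some $\delta>0$, the functions $\mu_{ik}:=-g_{ik}'$ satisfy the Dafermos condition
\[
\mu_{ik}\ge0,\qquad \mu_{ik}'+\delta\mu_{ik}\le0.
\]
\end{assumption}

It follows that $\mu_{ik}$ decays exponentially and $0\le g_{ik}\le\mu_{ik}/\delta$. Integration by parts gives $\int_0^\infty(1+s^2)|\mu_{ik}'|\,ds<\infty$. The \emph{masses} $\kappa_{ik}:=\int_0^\infty g_{ik}$ are positive and finite, and we denote their extremes by $\kappa_{\min},\kappa_{\max}$. An \emph{exponential kernel} is $\lambda e^{-\delta s}$, with \emph{strength} $\lambda>0$ and \emph{rate} $\delta>0$. Every symmetric family of exponential kernels is admissible.

\begin{remark}[Initial data]
For Model V we prescribe a bounded continuous history of $x$ on $(-\infty,0]$. For Model VI we prescribe $x(0)$ and a bounded continuous history of $v$, and past positions are $x(t)=x(0)-\int_t^0v$. The integrands are locally Lipschitz in the state and $\psi\le\psi(0)$. Hence the contraction and Gr\"onwall argument of \cite[Section 4]{PW} gives a unique global solution. The sum $\sum_ix_i$ is conserved in Model V, and $\sum_iv_i$ in Model VI.
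\end{remark}

\begin{definition}
A solution of Model V reaches \textbf{consensus} if $\max_{i,k}\|x_i-x_k\|\to0$ as $t\to\infty$. A solution of Model VI \textbf{flocks} if $\max_{i,k}\|v_i-v_k\|\to0$ and $\sup_{t\ge0}\max_{i,k}\|x_i-x_k\|<\infty$. Either property is \textbf{exponential} if the convergence is $O(e^{-\gamma t})$ for some $\gamma>0$, which may depend on the solution. A \textbf{periodic solution} is a solution on all of $\R$ with $x$ periodic.
\end{definition}

Let $F$ be continuous and $2\pi$-periodic, and let $\delta\ge0$. We denote by $R_\delta F$ the unique $2\pi$-periodic solution with zero mean of $\dot r+\delta r=F-\av F$. For each $\delta\ge0$, the operator $\partial_t+\delta$ is an isomorphism between the zero-mean periodic functions of class $C^1$ and those of class $C^0$. Hence $(\delta,F)\mapsto R_\delta F$ is continuous from $[0,\infty)\times C^0$ to $C^1$. The operator $R_\delta$ commutes with time shifts, and for $\delta>0$,
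\begin{equation}\label{eq:R}
(\lambda e^{-\delta\,\cdot})*F=\frac\lambda\delta\av F+\lambda R_\delta F.
\end{equation}

\begin{lemma}[Free oscillators]\label{lem:osc}
Let $\phi:\R\to\R$ be locally Lipschitz, let $\omega>0$, and consider
\begin{equation}\label{eq:osc}
\ddot y+\lambda\phi(y)=0,\qquad\dot y(0)=0.
\end{equation}
\begin{enumerate}
\item[(a)] Suppose $\phi$ is odd and positive on $(0,\infty)$. For each $y(0)>0$ there is a unique $\lambda>0$ for which $y$ has minimal period $2\pi/\omega$. This solution is even, $\dot y<0$ on $(0,\pi/\omega)$, and $y(t+\pi/\omega)=-y(t)$.
\item[(b)] Suppose $\phi(h)=0$ and $\phi'(h)$ exists and is positive. For $y(0)=h+\eta$ with small $\eta>0$, there is a unique $\lambda>0$ for which $y$ has minimal period $2\pi/\omega$. As $\eta\to0$, we have $y=h+\eta\cos\omega t+o(\eta)$ in $C^1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The orbits are closed by conservation of energy, and changing $\lambda$ only rescales time. The symmetries in (a) follow from uniqueness. In (b), first take $\lambda=\omega^2/\phi'(h)$. Then $w=(y-h)/\eta$ is bounded and solves $\ddot w+\omega^2w=o(1)$. So $w\to\cos\omega t$ in $C^2_{\rm loc}$, and its period tends to $2\pi/\omega$. Rescale time by a factor $1+o(1)$.
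\end{proof}

\section{Description of Main Results}\label{sec:main}

\subsection{Consensus for First-Order Systems}

\begin{theorem}[Dichotomy for Model V]\label{thm:V}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] If $r\psi(r)$ is nondecreasing, then for every $N$ and all admissible kernels, every solution of \eqref{eq:V} reaches consensus exponentially.
\item[(ii)] Otherwise there exist $N$ and symmetric exponential kernels, depending on $\psi$, for which \eqref{eq:V} has a periodic solution that does not reach consensus.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition is not one on the tail of $\psi$. A decrease of $r\psi(r)$ on an arbitrarily short interval suffices in (ii), even if $\psi$ is uniformly close to a positive constant.
\end{remark}

\subsection{Flocking for Second-Order Systems}

On the line, flocking can be read off from the data. Let $\bar v=\frac1N\sum_iv_i(0)$ and
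\begin{equation}\label{eq:nu}
\nu_i:=v_i(0)-\bar v-\sum_{k\ne i}\int_0^\infty g_{ik}(s)\,\Psi\big(x_k(-s)-x_i(-s)\big)\,ds.
\end{equation}

\begin{theorem}[Model VI on the line]\label{thm:line}
Let $n=1$ and let the kernels be admissible. A solution of \eqref{eq:VI} flocks if and only if
\begin{equation}\label{eq:cut}
\sum_{i\in S}\nu_i<\Psi_\infty\sum_{i\in S,\,k\notin S}\kappa_{ik}
\qquad\text{for all }\ \emptyset\ne S\subsetneq[N],
\end{equation}
and then it flocks exponentially. All solutions flock if and only if $\Psi_\infty=\infty$.
\end{theorem}

This extends the memoryless one-cluster criterion of \cite{HKPZ} to pair-dependent memory. The situation in higher dimensions is very different.

\begin{theorem}[Rigidity for Model VI]\label{thm:plane}
Let $n\ge2$, let $\psi$ be nonconstant, and let $\vartheta>0$. For $N=12$ there are symmetric exponential kernels $g_{ik}(s)=\lambda_{ik}e^{-\delta_{ik}s}$ with
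\[
\max_{i\ne k}\delta_{ik}\le(1+\vartheta)\min_{i\ne k}\delta_{ik}
\]
for which \eqref{eq:VI} has a periodic solution whose velocities do not align.
\end{theorem}

For constant $\psi$ and admissible kernels, every solution flocks exponentially. This is the theorem on Model III in \cite{PW}, and it also follows from Theorem \ref{thm:V}(i) applied to $v$. So for $n\ge2$ flocking is universal exactly when $\psi$ is constant.

The next statement shows that $\vartheta=0$ is impossible in Theorem \ref{thm:plane}, and that the rates in Theorem \ref{thm:V}(ii) cannot all be equal. Its first-order part is the classical positivity argument of \cite{Levin,MW}.

\begin{proposition}\label{prop:common}
If the admissible kernels have the form $g_{ik}=a_{ik}g$ with constants $a_{ik}>0$, then every periodic solution of Model V or VI is constant.
\end{proposition}

\section{Convergence and Periodicity Criteria for Both Systems}\label{sec:tools}

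\subsection{Convex potentials}

Let $W\in C^1(\R^n)$ be even and convex, and suppose $F:=\nabla W$ is $L$-Lipschitz. For $\nu\in Z$ consider
\begin{equation}\label{eq:gen}
\dot x_i=\nu_i-\sum_{k\ne i}g_{ik}*F(x_i-x_k),\qquad t\ge0,
\end{equation}
and define $V(x):=\sum_{i<k}\kappa_{ik}W(x_i-x_k)-\nu\cdot x$.

\begin{lemma}\label{lem:convex}
Suppose that $x^*\in Z$, and that for each $R>0$ there is $c_R>0$ with
\begin{equation}\label{eq:secant}
\nabla V(x)\cdot(x-x^*)\ge c_R\|x-x^*\|^2\qquad(x\in Z,\ \|x-x^*\|\le R).
\end{equation}
Let $x$ solve \eqref{eq:gen}, with $x(0)\in Z$ and a continuous history of at most linear growth. Then $\|x(t)-x^*\|+\|\dot x(t)\|\to0$ exponentially.
\end{lemma}

\begin{proof}
We have $x(t)\in Z$ for $t\ge0$. Put $z_{ik}=x_i-x_k$ and
\[
\Delta_{ik}(t,s):=F(z_{ik}(t))-F(z_{ik}(t-s)).
\]
The Bregman divergence of a convex function with $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Nesterov}
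\begin{equation}\label{eq:breg}
D(y,z):=W(y)-W(z)-F(z)\cdot(y-z)\ge\frac1{2L}\|F(y)-F(z)\|^2.
\end{equation}

\step{Step 1: The energy.} Define
\[
M(t):=\sum_{i<k}\int_{-\infty}^t\mu_{ik}(t-r)\,D\big(z_{ik}(t),z_{ik}(r)\big)\,dr\ge0.
\]
The integrand vanishes at $r=t$. Locally uniformly in $t\geq0$, its $t$-derivative is bounded by $C(1+s^2)(\mu_{ik}+|\mu_{ik}'|)(s)$, where $s=t-r$. By Fubini's theorem, $M$ is locally absolutely continuous. Since $\nabla_yD(y,z)=F(y)-F(z)$, $D\ge0$ and $\mu_{ik}'\le-\delta\mu_{ik}$, we have almost everywhere
\[
\dot M\le-\delta M+\sum_{i<k}\int_0^\infty\mu_{ik}(s)\,\dot z_{ik}(t)\cdot\Delta_{ik}(t,s)\,ds.
\]
Differentiating \eqref{eq:gen} and using $g_{ik}(0)=\int_0^\infty\mu_{ik}$ gives $\ddot x_i=-\sum_{k\ne i}\int_0^\infty\mu_{ik}\Delta_{ik}\,ds$. As $\Delta_{ki}=-\Delta_{ik}$, it follows that
\begin{equation}\label{eq:E}
\frac d{dt}\Big(\frac12\|\dot x\|^2+M\Big)\le-\delta M.
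\end{equation}

\step{Step 2: A perturbed gradient flow.} Equation \eqref{eq:gen} reads $\dot x=-\nabla V(x)+w$, with $w_i=\sum_{k\ne i}\int_0^\infty g_{ik}\Delta_{ik}\,ds$. By Cauchy--Schwarz, $g_{ik}\le\mu_{ik}/\delta$ and \eqref{eq:breg},
\[
\|w\|^2\le C_1M,\qquad C_1:=4NL\kappa_{\max}/\delta.
\]
Hence $\frac d{dt}V(x)\le-\frac12\|\nabla V\|^2+\frac{C_1}2M$. Let $\widetilde V=V-V(x^*)$ and
\[
\mathcal E:=\frac12\|\dot x\|^2+M+\frac\delta{C_1}\widetilde V(x).
\]
Together with \eqref{eq:E}, we obtain
\begin{equation}\label{eq:EE}
\dot{\mathcal E}\le-\frac\delta2M-\frac\delta{2C_1}\|\nabla V(x)\|^2.
\end{equation}

\step{Step 3: Decay.} For $x\in Z$ with $\|x-x^*\|\le R$, integration of \eqref{eq:secant} along rays and convexity give
\begin{equation}\label{eq:PL}
\frac{c_R}2\|x-x^*\|^2\le\widetilde V(x)\le\nabla V(x)\cdot(x-x^*)\le c_R^{-1}\|\nabla V(x)\|^2.
\end{equation}
In particular, the convex function $\widetilde V$ is nonnegative and coercive on $Z$. By \eqref{eq:EE}, the trajectory stays in one such ball. Since $\frac12\|\dot x\|^2\le\|\nabla V\|^2+C_1M$, inequality \eqref{eq:PL} gives $\mathcal E\le C(M+\|\nabla V\|^2)$. Thus $\dot{\mathcal E}\le-\gamma\mathcal E$ for some $\gamma>0$, and the claim follows from \eqref{eq:PL}.
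\end{proof}

\subsection{Weakly coupled oscillators}

Fix $T>0$. For $\sigma=\pm1$, let $C^1_\sigma$ be the Banach space of $y\in C^1(\R)$ with $y(t+T)=\sigma y(t)$. For $j$ in a finite set, let the following be given:
\begin{itemize}
\item a sign $\sigma_j$ and a locally Lipschitz $\phi_j:\R\to\R$, which is odd if $\sigma_j=-1$;
\item a number $\lambda_j^0>0$ and a nonconstant solution $y_j^0\in C^1_{\sigma_j}$ of $\ddot y+\lambda_j^0\phi_j(y)=0$.
\end{itemize}
Let $J\ge0$ and $c^0\in\R^J$. Put $X:=\prod_jC^1_{\sigma_j}\times(C^1_{+1})^J$, and let $\mathcal U$ be a neighborhood of $u^0:=(y^0,c^0)$ in $X$.

\begin{lemma}\label{lem:glue}
Let $(H,G):\mathcal U\times[0,1]\to X$ be continuous, with $\av{G(u,\eps)}=0$ for all $(u,\eps)$. Assume that
\[
d_j^0:=\frac{\av{\dot y_j^0\,\partial_tH_j(u^0,0)}}{\av{(\dot y_j^0)^2}}>0\qquad\text{for every }j,
\]
and let $\chi\in(0,1)$. Then for all small $\eps>0$ there are $u=(y,c)\in\mathcal U$ with each $y_j$ nonconstant, and numbers $\lambda_j>0$ and $d_j\in[\chi d_j^0,d_j^0/\chi]$, such that
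\begin{equation}\label{eq:glue}
\dot y_j=-g_j*\phi_j(y_j)+\eps H_j(u,\eps),\qquad\dot c=\eps G(u,\eps)\qquad\text{on }\R,
\end{equation}
where $g_j(s):=\lambda_je^{-\eps d_js}$.
\end{lemma}

\begin{proof}
Let $y_j^0$ attain its maximum $Y_j$ at $t_j$, and put $I_j=[t_j,t_j+T]$. Then $\phi_j(Y_j)\ge0$. In fact $\phi_j(Y_j)>0$, since otherwise $y_j^0$ would be constant by uniqueness. For small $\rho,\rho'>0$, define the closed convex set
\[
\mathcal K:=\big\{(u,\lambda,d):\|u-u^0\|_X\le\rho,\ |\lambda_j-\lambda_j^0|\le\rho',\ \chi d_j^0\le d_j\le d_j^0/\chi\big\}.
\]
If $\rho$ and $\eps$ are small, then on $\mathcal K$ we have $u\in\mathcal U$, each $y_j$ is nonconstant, and $(H,G)(u,\eps)$ is uniformly bounded in $X$.

\step{Step 1: Shooting.} Given $(u,\lambda,d)\in\mathcal K$, write $H_j=H_j(u,\eps)$ and let $z_j$ solve
\begin{equation}\label{eq:shoot}
\ddot z+\eps d_j\dot z+\lambda_j\phi_j(z)=\eps(\dot H_j+\eps d_jH_j),\qquad z(t_j)=Y_j,\quad\dot z(t_j)=0.
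\end{equation}
By continuous dependence, $z_j$ exists on $I_j$ for small $\eps$. Uniformly on $\mathcal K$,
\begin{equation}\label{eq:limit}
z_j(t)\to y_j^0\Big(t_j+\sqrt{\lambda_j/\lambda_j^0}\,(t-t_j)\Big)\quad\text{in }C^2(I_j)\text{ as }\eps\to0.
\end{equation}
Define
\[
\xi_j:=\sigma_j\dot z_j(t_j+T),\qquad
\zeta_j:=\int_{I_j}(\dot H_j+\eps d_jH_j-d_j\dot z_j)\,\dot z_j\,dt.
\]
We choose $\rho$ small, then $\rho'$ small, then $\eps$ small. For small $s\ne0$, the number $\sigma_j\dot y_j^0(t_j+T+s)=\dot y_j^0(t_j+s)$ has the sign of $-s$. So by \eqref{eq:limit}, $\xi_j$ is positive when $\lambda_j$ is at the lower end of its interval, and negative at the upper end. Also, $\zeta_j$ is uniformly close to $(d_j^0-d_j)\int_{I_j}(\dot y_j^0)^2$. Hence $\zeta_j$ is positive when $d_j$ is at the lower end of its interval, and negative at the upper end.

\step{Step 2: A fixed point.} Restriction identifies $C^1_{\sigma_j}$ with a closed subspace of codimension two in $C^1(I_j)$. Let $Q_j$ be a bounded projection onto it, fixed in advance. Consider the map
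\[
(u,\lambda,d)\mapsto\Big((Q_jz_j)_j,\ c^0+\eps\int_0^{\,\cdot}G(u,\eps)\,dt,\ ([\lambda_j+\xi_j])_j,\ ([d_j+\zeta_j])_j\Big),
\]
where $[\,\cdot\,]$ denotes the nearest point of the relevant interval. By \eqref{eq:limit}, it maps $\mathcal K$ into itself once $\rho'$ and $\eps$ are small in terms of $\rho$. It is continuous. Its image is relatively compact, because $z_j$ and $\int_0^{\,\cdot}G$ are bounded in $C^2$. Schauder's theorem gives a fixed point. By the signs in Step 1, no $\lambda_j$ or $d_j$ is an endpoint there. Hence $\xi_j=\zeta_j=0$.

\step{Step 3: Periodicity.} Let $\Phi_j(z)=\int_0^z\phi_j$. By \eqref{eq:shoot}, the energy $\frac12\dot z_j^2+\lambda_j\Phi_j(z_j)$ changes by $\eps\zeta_j=0$ over $I_j$. Since $\dot z_j$ vanishes at both ends,
\[
\Phi_j(z_j(t_j+T))=\Phi_j(Y_j)=\Phi_j(\sigma_jY_j).
\]
By \eqref{eq:limit}, $z_j(t_j+T)$ is close to $\sigma_jY_j$, near which $\Phi_j$ is strictly monotone. So $z_j(t_j+T)=\sigma_jY_j$. Thus $z_j=Q_jz_j=y_j$, and $y_j$ solves the differential equation in \eqref{eq:shoot} on all of $\R$. The bounded function $r=\dot y_j-\eps H_j$ satisfies $\dot r+\eps d_jr=-\lambda_j\phi_j(y_j)$. Therefore $r=-g_j*\phi_j(y_j)$, which proves \eqref{eq:glue}.
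\end{proof}

\subsection{Proportional kernels}

\begin{proof}[\bf Proof of Proposition \ref{prop:common}]
Let $\hat g(\omega)=\int_0^\infty g(s)e^{-\mathrm i\omega s}ds$. Then $\hat g(0)>0$, and for $\omega\ne0$,
\[
\operatorname{Re}\hat g(\omega)=\omega^{-2}\int_0^\infty g''(s)(1-\cos\omega s)\,ds>0.
\]
Put $U(x)=\sum_{i<k}a_{ik}\int_0^{\|x_i-x_k\|}r\psi(r)\,dr$, and denote Fourier coefficients by a subscript $\omega$.

In Model V we have $\dot x=-g*F$ with $F=\nabla U(x)$. So
\[
0=\av{F\cdot\dot x}=-\sum_\omega\operatorname{Re}\hat g(\omega)\|F_\omega\|^2.
\]
In Model VI we have $\ddot x=-g*F$, where the $i$-th component of $F$ is $\sum_ka_{ik}\psi_{ik}(v_i-v_k)$. Here $\av F=0$ and $x\cdot F=\frac d{dt}U(x)$. So
\[
0=\av{x\cdot F}=\sum_{\omega\ne0}\omega^{-2}\operatorname{Re}\hat g(\omega)\|F_\omega\|^2.
\]
In both cases $F=0$, and the periodic function $x$ is constant.
\end{proof}

\section{Consensus and Its Failure for First-Order Systems}\label{sec:first}

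\subsection{Exponential consensus for system \eqref{eq:V}}

\begin{proof}[\bf Proof of Theorem \ref{thm:V}(i)]
Let $W(z)=\int_0^{\|z\|}r\psi(r)\,dr$, so that $\nabla W(z)=\psi(\|z\|)z$. Both $r\psi(r)$ and $r(\psi(0)-\psi(r))$ are nonnegative and nondecreasing. Hence $W$ and $\frac12\psi(0)\|z\|^2-W$ are convex, and $\nabla W$ is $\psi(0)$-Lipschitz. After a translation we may assume $x(0)\in Z$, and \eqref{eq:V} is \eqref{eq:gen} with $\nu=0$. For $x\in Z$ with $\|x\|\le R$,
\[
\nabla V(x)\cdot x=\sum_{i<k}\kappa_{ik}\psi(\|x_i-x_k\|)\|x_i-x_k\|^2\ge N\kappa_{\min}\psi(2R)\|x\|^2.
\]
Lemma \ref{lem:convex} applies with $x^*=0$.
\end{proof}

\subsection{Periodic solutions of system \eqref{eq:V}}

A \emph{dumbbell} is a pair of agents at $c(t)\pm y(t)$. We call $c$ its center and $y$ its profile. Two agents that vibrate at a distance where $r\psi(r)$ decreases gain energy from their memory. They also attract each other, so something must hold them apart. We shall see that two nearby dumbbells with different frequencies can repel each other on average, although the force between two agents is attractive at every instant. A chain of dumbbells therefore serves as a strut, and the vibrating pair supplies the energy that the chain dissipates.

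\begin{proof}[\bf Proof of Theorem \ref{thm:V}(ii)]
A solution on a line is a solution in $\R^n$, so let $n=1$. Put $f(z)=z\psi(|z|)$ and $W(z)=\int_0^zf$. The odd function $f$ is locally Lipschitz and is not nondecreasing. Hence there is $r_0>0$ at which $f$ is differentiable and $f'(r_0)<0$.

\step{Step 1: Two profiles.} We use Lemma \ref{lem:osc} with $\phi(y)=f(2y)$. Let $a$ be the solution with $a(0)=r_0+1$ and minimal period $2\pi$. Since $\dot a$ has only isolated zeros, $f'(a(t))$ is defined almost everywhere. It is bounded, even and $\pi$-periodic. It is not almost everywhere constant, because $f'(r_0)<0<f'(0)$ shows that $f$ is not linear on the range of $a$. So there is an even integer $\omega\ge2$ with
\[
\av{f'(a)\cos\omega t}\ne0.
\]
Let $b$ be the solution with $b(0)=\eta$ and minimal period $2\tau:=2\pi/\omega$. Then $b$ is even and $\pi$-periodic, $b(\cdot+\tau)=-b$, and $b=\eta\cos\omega t+o(\eta)$ in $C^1$. Since $\av{f(-a)}=0$, dominated convergence gives
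\[
\av{f(b-a)}=\eta\av{f'(a)\cos\omega t}+o(\eta).
\]
Moreover, $f(r_0+2b)=f(r_0)+2\eta f'(r_0)\cos\omega t+o(\eta)$ uniformly, and $R_1\cos\omega t=(\cos\omega t+\omega\sin\omega t)/(1+\omega^2)$. Therefore
\[
\Gamma:=-\av{\dot b\,\partial_tR_1f(r_0+2b)}=-f'(r_0)\frac{\omega^2}{1+\omega^2}\,\eta^2+o(\eta^2).
\]
Fix $\eta>0$ so small that
\begin{equation}\label{eq:eta}
\av{f(b-a)}\ne0,\qquad\Gamma>0.
\end{equation}

\step{Step 2: One link.} Write $b_\theta=b(\cdot+\theta)$, and define the $C^1$ function $\Pi$ and its derivative $m$ by
\[
\Pi(p,\theta):=\av{W(p+b_\theta-a)},\qquad m(p,\theta):=\partial_p\Pi=\av{f(p+b_\theta-a)}.
\]
Both are even in $\theta$, by the substitution $t\mapsto-t$. The substitution $t\mapsto t+\pi$ and the oddness of $f$ give $m(0,\theta+\tau)=-m(0,\theta)$. By \eqref{eq:eta}, $m(0,\cdot)$ takes both signs. Choose an interval $[\theta_1,\theta_2]$ on which $m(0,\cdot)>0$ and such that $m(0,\theta_1)\ne m(0,\theta_2)$.

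The function $p\mapsto\Pi(p,\theta_2)-\Pi(p,\theta_1)$ has nonzero derivative at $0$. So it is nonzero for all small $p>0$, and then $\partial_\theta\Pi(p,\cdot)$ does not vanish identically on $[\theta_1,\theta_2]$. By continuity of $m$, there is $p_0>0$ such that each $p\in(0,p_0]$ admits a phase $\theta$ with
\begin{equation}\label{eq:link}
m(p,\theta)>0>m(p,\theta+\tau),\qquad\partial_\theta\Pi(p,\theta)\ne0.
\end{equation}
Replacing $\theta$ by $-\theta$ preserves the first condition and reverses the sign of $\partial_\theta\Pi$.

An \emph{edge} $e=(i,k)$ is a pair of agents in different dumbbells, with $i$ in the dumbbell on the left. Its \emph{mean force} is $m_e=\av{f(x_k-x_i)}$. Its \emph{transfer} to $i$ is $\av{\dot x_if(x_k-x_i)}$, and its transfer to $k$ is $\av{\dot x_kf(x_i-x_k)}$. The two transfers have sum $-\av{\frac d{dt}W(x_k-x_i)}=0$.

Consider the dumbbells $\pm a$ and $p\pm b_\theta$. By \eqref{eq:link}, the edges from the agent at $a$ to the agents at $p\pm b_\theta$ have mean forces of opposite signs. The first of them transfers $\partial_\theta\Pi$ to the agent at $a$, and we may choose the sign of this transfer. These properties are unaffected by translating or reflecting the line, and by a common time shift.

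\step{Step 3: The chain.} Choose an integer $\ell\ge1$ with $p:=r_0/(2\ell)\le p_0$. We place dumbbells $j=-\ell,\dots,\ell$ at the centers $c_j^0=jp$, with profiles $y_j^0=y_{-j}^0$. Thus $N=4\ell+2$. Start with $y_\ell^0=b$. For $j=\ell,\dots,1$ in turn, choose $y_{j-1}^0$ by Step 2, using time shifts of $a$ and $b$ alternately. Together with reflection, this yields:
\begin{enumerate}
\item[(A)] for $-\ell\le j<\ell$, there are edges $e_j^\pm$ between dumbbells $j$ and $j+1$ with $m_{e_j^+}>0>m_{e_j^-}$;
\item[(B)] for $1\le j\le\ell$ and each sign, there is an edge between dumbbells $\pm j$ and $\pm(j-1)$ whose transfer to the latter is positive.
\end{enumerate}
Let $e_*$ be the edge joining the agent at $-r_0/2-b$ to the agent at $r_0/2+b$. It is not among the edges in (A) or (B).

We use the setting of Lemma \ref{lem:glue} with $T=2\pi$, $\sigma_j=1$ and $\phi_j(y)=f(2y)$. For $u=(y,c)$, the agents are at $x_{(j,\pm)}=c_j\pm y_j$. Let $\mathcal U$ be a neighborhood of $u^0$ on which the inequalities (A) hold for the mean forces $m_e(u)$.

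Give dumbbell $j$ the internal kernel $g_j$. Give each edge $e$ the kernel $\eps\gamma_e$, where $\gamma_e$ is exponential with strength $\lambda_e$ and mass $\kappa_e$, so that its rate is $\delta_e=\lambda_e/\kappa_e$. Then \eqref{eq:V} is equivalent to \eqref{eq:glue} with
\[
H_j=\tfrac12\big(F_{(j,+)}-F_{(j,-)}\big),\qquad G_j=\tfrac12\big(F_{(j,+)}+F_{(j,-)}\big).
\]
Here, by \eqref{eq:R},
\[
F_i=\sum_{e=\{i,k\}}\Big(\kappa_e\av{f(x_k-x_i)}+\lambda_eR_{\delta_e}f(x_k-x_i)\Big),
\]
where the sum is over the edges containing $i$. It remains to choose $\kappa_e$ and $\lambda_e$.

\step{Step 4: The masses balance the mean forces.} Let $\Lambda>0$. Put $\kappa^0_{e_*}=1$, and $\kappa_e^0=\Lambda$ for $e\ne e_*$. Let $\mathcal C_j$ be the set of edges joining a dumbbell of index at most $j$ to one of index greater than $j$, and let $S_j(u)=\sum_{e\in\mathcal C_j}\kappa_e^0m_e(u)$. Define
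\[
\kappa_{e_j^\pm}(u):=\Lambda+\frac{\max\{\mp S_j(u),0\}}{|m_{e_j^\pm}(u)|},
\]
and $\kappa_e(u):=\kappa_e^0$ for all other edges. These functions are continuous on $\mathcal U$, and $\kappa_e\ge\Lambda$ for $e\ne e_*$.

The edges $e_j^\pm$ lie in no cut other than $\mathcal C_j$. Hence $\Sigma_j:=\sum_{e\in\mathcal C_j}\kappa_e(u)m_e(u)$ vanishes for every $j$. Consequently $2\av{G_j}=\Sigma_j-\Sigma_{j-1}=0$ on $\mathcal U$. For any fixed positive strengths, $(H,G):\mathcal U\to X$ is continuous and independent of $\eps$.

\step{Step 5: The strengths distribute the power.} At $u^0$, let
\[
P_j:=2\av{\dot y_j^0\dot H_j}=\sum_{i\in\{(j,+),(j,-)\}}\ \sum_{e=\{i,k\}}\lambda_e\av{\dot x_i\,\partial_tR_{\delta_e}f(x_k-x_i)}.
\]
Take $\lambda_{e_*}=1$, so that $\delta_{e_*}=1$. Then $e_*$ contributes exactly $\Gamma$ to each of $P_\ell$ and $P_{-\ell}$. For every other edge, $\delta_e\le\lambda_e/\Lambda$. As $\Lambda\to\infty$ with the strengths fixed, its term tends to $\lambda_e$ times its transfer to $i$.

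For the edge in (B) between $\pm j$ and $\pm(j-1)$, choose $\lambda_e$ so that $\lambda_e$ times its positive transfer equals $j\Gamma/(\ell+1)$. In the limit, these edges and $e_*$ together contribute $\Gamma/(\ell+1)$ to each $P_j$ with $j\ne0$, and $2\Gamma/(\ell+1)$ to $P_0$. Choose all remaining strengths positive and small, and then choose $\Lambda$ large. Then every $P_j$ is positive.

Lemma \ref{lem:glue} now provides $\eps>0$, $u\in\mathcal U$ and kernels $g_j$. Evaluate the masses $\kappa_e$ at this $u$. We obtain a fixed exponential kernel for every pair of agents, and a $2\pi$-periodic solution of \eqref{eq:V}. Its differences $x_{(j,+)}-x_{(j,-)}=2y_j$ are nonconstant, so it does not reach consensus.
\end{proof}

\section{Flocking and Its Failure for Second-Order Systems}\label{sec:second}

\subsection{Exponential flocking for system \eqref{eq:VI} on the line}

\begin{proof}[\bf Proof of Theorem \ref{thm:line}]
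By Galilean invariance we may assume $\bar v=0$ and $x(0)\in Z$. For all $t\in\R$ we have $\psi_{ik}(v_k-v_i)=\frac d{dt}\Psi(x_k-x_i)$. So \eqref{eq:VI} integrates to \eqref{eq:gen}, with $F=\Psi$ and with $\nu\in Z$ given by \eqref{eq:nu}. The potential $W(z)=\int_0^z\Psi$ is even and convex, and $\Psi$ is $\psi(0)$-Lipschitz. Write $\nu(S)=\sum_{i\in S}\nu_i$ and $\kappa(S)=\sum_{i\in S,k\notin S}\kappa_{ik}$.

Assume \eqref{eq:cut}. There are $r,\eps>0$ with $\nu(S)\le(\Psi(r)-\eps)\kappa(S)$ for all $S$. Integrating over level sets, we find for every $x\in\R^N$
\[
\nu\cdot x=\int_\R\nu(\{i:x_i>\theta\})\,d\theta\le(\Psi(r)-\eps)\sum_{i<k}\kappa_{ik}|x_i-x_k|.
\]
Since $W(z)\ge\Psi(r)(|z|-r)$, the function $V$ is coercive on $Z$ and has a minimizer $x^*$ there. As $W''(z)=\psi(|z|)$, condition \eqref{eq:secant} holds with $c_R=N\kappa_{\min}\psi(2\|x^*\|+2R)$. Lemma \ref{lem:convex} gives exponential flocking.

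Conversely, suppose the solution flocks, with diameter at most $r$ for $t\ge0$. Then $v\to0$, and summing \eqref{eq:gen} over $S$ gives
\[
\nu(S)=\sum_{i\in S}v_i(t)+\sum_{i\in S,\,k\notin S}\big(g_{ik}*\Psi(x_i-x_k)\big)(t).
\]
The contribution of the initial history tends to zero as $t\to\infty$. Hence $\nu(S)\le\Psi(r)\kappa(S)<\Psi_\infty\kappa(S)$ for each nonempty proper $S$.

If $\Psi_\infty=\infty$, then \eqref{eq:cut} always holds. If $\Psi_\infty<\infty$, the sum in \eqref{eq:nu} is bounded independently of the data. Then \eqref{eq:cut} fails for $S=\{1\}$ when $v_1(0)-\bar v$ is large.
\end{proof}

\subsection{Periodic solutions of system \eqref{eq:VI} in the plane}

On the line, $\psi(|z|)\dot z$ has zero mean along any periodic motion. In the plane its mean need not vanish. By \eqref{eq:R}, such means must cancel when weighted by the \emph{masses} of the kernels. We shall see that the power they generate is weighted by the \emph{strengths}. Any mismatch in the rates can therefore leave a surplus of power.

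\begin{proof}[\bf Proof of Theorem \ref{thm:plane}]
It suffices to treat $n=2$. Fix $\chi\in(0,1)$ with $\chi^{-3}\le1+\vartheta$.

\step{Step 1: Reduction by symmetry.} Label twelve agents by $(j,\mathbf e)$, where $j\in\{1,2,3\}$ and $\mathbf e\in\{(\pm1,0),(0,\pm1)\}$. Place agent $(j,\mathbf e)$ at $y_j(t)\mathbf e$. Between two distinct agents $(j,\mathbf e)$ and $(k,\mathbf e')$, use the kernel
\[
\begin{cases}
g_j(s),&k=j,\ \mathbf e'=-\mathbf e,\\
\eps p_{jk}e^{-\eps ds},&k\ne j,\ \mathbf e'=\pm\mathbf e,\\
\eps q_{jk}e^{-\eps d_{jk}s},&\mathbf e'\perp\mathbf e.
\end{cases}
\]
All parameters are positive and symmetric in $j,k$, and $d_{jk}=d$ unless $\{j,k\}=\{2,3\}$. Put
\[
A_{jk}:=\Psi(y_j-y_k)+\Psi(y_j+y_k),\qquad B_{jk}:=2\psi\Big(\sqrt{y_j^2+y_k^2}\Big)\dot y_j.
\]
The forces on $(j,\mathbf e)$ perpendicular to $\mathbf e$ cancel in pairs, and \eqref{eq:VI} reduces to
\begin{equation}\label{eq:red}
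\ddot y_j=-g_j*\frac d{dt}\Psi(2y_j)-\eps\sum_{k\ne j}p_{jk}\,e^{-\eps d\,\cdot}*\dot A_{jk}-\eps\sum_{k=1}^3q_{jk}\,e^{-\eps d_{jk}\,\cdot}*B_{jk}.
\end{equation}

We look for $y_j\in C^1_{\sigma_j}$, with $T=\pi$ and $(\sigma_1,\sigma_2,\sigma_3)=(-1,-1,1)$. Changing the sign of $y_j$ changes the signs of $A_{jk}$ and $B_{jk}$, while for $k\ne j$ changing the sign of $y_k$ has no effect. So both have the same symmetry as $y_j$ under $t\mapsto t+\pi$. In particular $\av{B_{1k}}=\av{B_{2k}}=0$. Also $B_{33}$ and all $\dot A_{jk}$ are derivatives of periodic functions. The only means that can be nonzero are
\[
m_k(y):=\av{B_{3k}},\qquad k=1,2.
\]

Define
\[
\alpha_{jk}:=-\av{A_{jk}\dot y_j},\qquad\beta_{jk}:=\av{(y_j-\av{y_j})B_{jk}}.
\]
The two expressions
\begin{align*}
A_{jk}\dot y_j+A_{kj}\dot y_k&=\Psi(y_j-y_k)(\dot y_j-\dot y_k)+\Psi(y_j+y_k)(\dot y_j+\dot y_k),\\
y_jB_{jk}+y_kB_{kj}&=\psi\Big(\sqrt{y_j^2+y_k^2}\Big)\frac d{dt}(y_j^2+y_k^2)
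\end{align*}
are derivatives of periodic functions. Hence
\begin{equation}\label{eq:sum}
\alpha_{jk}=-\alpha_{kj},\quad\beta_{jj}=0,\quad\beta_{12}=-\beta_{21},\quad\beta_{k3}+\beta_{3k}=-\av{y_3}m_k\ \ (k=1,2).
\end{equation}

\step{Step 2: The unperturbed motion.} Since $\psi$ is continuous and nonconstant, there are $h>0$ and $a_0>2h$ with $\psi(a_0-h)<\psi(h)$. Put
\[
\phi_1(y)=\phi_2(y)=\Psi(2y),\qquad\phi_3(y)=\Psi(2y)-\Psi(2h).
\]
Let $a$ be given by Lemma \ref{lem:osc}(a) for $\phi_1$, with $a(0)=a_0$ and period $2\pi$. Take
\[
y_1^0=a,\qquad y_2^0=a(\cdot+\pi/2),\qquad y_3^0=h+\eta\sin2t+o(\eta)\ \text{ in }C^1,
\]
where $y_3^0$ is a time shift of the $\pi$-periodic solution given by Lemma \ref{lem:osc}(b) for $\phi_3$.

Let $\Theta$ be even and continuous, and nonincreasing and nonconstant on $[0,a_0]$. Then $\Theta(a(t))$ is even and $\pi$-periodic. It is nondecreasing and nonconstant on $[0,\pi/2]$, because $a$ decreases from $a_0$ to $0$ there. So
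\begin{equation}\label{eq:sign}
\av{\Theta(a)\cos2t}=\frac2\pi\int_0^{\pi/2}\big[\Theta(a(t))-\Theta(a(\pi/4))\big]\cos2t\,dt<0.
\end{equation}
This applies to $\Theta_1(r)=\psi(\sqrt{h^2+r^2})$. It also applies to $\Theta_2(r)=\Psi(h-r)+\Psi(h+r)$. Indeed, $\Theta_2'(r)=\psi(h+r)-\psi(|h-r|)\le0$ for $r\ge0$, and
\[
\Theta_2(a_0)=\int_{a_0-h}^{a_0+h}\psi<2h\psi(h)\le\Theta_2(0).
\]

From now on $\alpha_{jk}$, $\beta_{jk}$, and $m_k$ without an argument, are evaluated at $y^0$. We have $\dot y_3^0=2\eta\cos2t+o(\eta)$, and a shift by $\pi/2$ changes the sign of $\cos2t$. So \eqref{eq:sign} gives constants $c_1,c_2>0$ such that
\begin{equation}\label{eq:asym}
\begin{gathered}
m_1=-c_1\eta+o(\eta),\qquad m_2=c_1\eta+o(\eta),\\
\alpha_{31}=c_2\eta+o(\eta),\qquad\alpha_{23}=-\alpha_{32}=c_2\eta+o(\eta).
\end{gathered}
\end{equation}
Moreover $\beta_{31},\beta_{32}=O(\eta^2)$, since both factors in their definition are $O(\eta)$.

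\step{Step 3: The strengths.} Define
\[
P_j:=\sum_{k\ne j}(p_{jk}\alpha_{jk}+q_{jk}\beta_{jk}),
\]
and choose $q_{13}=1/|m_1|$ and $q_{23}=\chi/m_2$. By \eqref{eq:sum}, whatever the other strengths are,
\begin{equation}\label{eq:total}
P_1+P_2+P_3=-\av{y_3^0}(q_{13}m_1+q_{23}m_2)=(1-\chi)\av{y_3^0}=:\Gamma.
\end{equation}
By \eqref{eq:sum} and \eqref{eq:asym}, as $\eta\to0$,
\[
q_{13}\beta_{13}\to h,\qquad q_{23}\beta_{23}\to-\chi h,\qquad\Gamma\to(1-\chi)h.
\]
Fix $\eta$ so small that
\[
m_1<0<m_2,\qquad\alpha_{31},\alpha_{23}>0,\qquad q_{13}\beta_{13}>\Gamma>0>q_{23}\beta_{23}.
\]
Set $q_{jj}=1$. Choose $p_{12},q_{12}>0$ so small that
\[
P_1':=q_{13}\beta_{13}+p_{12}\alpha_{12}+q_{12}\beta_{12}>\Gamma,\qquad
P_2':=q_{23}\beta_{23}+p_{12}\alpha_{21}+q_{12}\beta_{21}<0.
\]
Then $P_1=P_1'-p_{13}\alpha_{31}$ and $P_2=P_2'+p_{23}\alpha_{23}$. With $E_j:=\av{(\dot y_j^0)^2}$, set
\[
d:=\frac\Gamma{E_1+E_2+E_3},\qquad p_{13}:=\frac{P_1'-dE_1}{\alpha_{31}},\qquad p_{23}:=\frac{dE_2-P_2'}{\alpha_{23}}.
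\]
These three numbers are positive. They give $P_1=dE_1$ and $P_2=dE_2$, so by \eqref{eq:total},
\begin{equation}\label{eq:P}
P_j=dE_j,\qquad j=1,2,3.
\end{equation}

\step{Step 4: The exceptional rate.} For $y$ near $y^0$, define
\[
d_{23}(y):=-d\,\frac{q_{23}m_2(y)}{q_{13}m_1(y)}.
\]
This function is continuous and equals $\chi d$ at $y^0$. Let $\mathcal U$ be a neighborhood of $y^0$ on which it is defined and $\chi^2d<d_{23}<d$. By construction,
\[
\frac{q_{13}m_1(y)}d+\frac{q_{23}m_2(y)}{d_{23}(y)}=0.
\]
So when \eqref{eq:R} is inserted in \eqref{eq:red}, the terms containing means cancel. For $\eps>0$, equation \eqref{eq:red} becomes
\begin{equation}\label{eq:red2}
\ddot y_j=-g_j*\frac d{dt}\phi_j(y_j)+\eps K_j(y,\eps),
\end{equation}
where
\[
K_j(y,\eps):=-\sum_{k\ne j}p_{jk}R_{\eps d}\dot A_{jk}-\sum_{k=1}^3q_{jk}R_{\eps d_{jk}}B_{jk}.
\]

\step{Step 5: Conclusion.} Put $H_j=R_0K_j$. This is a continuous map from $\mathcal U\times[0,1]$ to $C^1_{\sigma_j}$, and $\partial_tH_j=K_j$. At $y^0$, using integration by parts for the second identity,
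\[
-\av{\dot y_jR_0\dot A_{jk}}=\alpha_{jk},\qquad-\av{\dot y_jR_0B_{jk}}=\beta_{jk}.
\]
Thus $\av{\dot y_j^0K_j(y^0,0)}=P_j$. By \eqref{eq:P}, Lemma \ref{lem:glue} applies with $J=0$ and $d_j^0=d$ for all $j$.

We obtain $\eps>0$, exponential kernels $g_j$ with rates in $[\chi\eps d,\eps d/\chi]$, and $y\in\mathcal U$ satisfying \eqref{eq:glue}. Differentiating \eqref{eq:glue} gives \eqref{eq:red2}. With $d_{23}$ evaluated at this $y$, we have a periodic solution of \eqref{eq:VI} with fixed exponential kernels. All rates lie in $[\chi^2\eps d,\eps d/\chi]$, so their ratios are at most $\chi^{-3}\le1+\vartheta$. The relative velocities $2\dot y_j\mathbf e$ are periodic and not identically zero, so the velocities do not align.
\end{proof}

\section{Conclusion}\label{sec:end}

Under the hypotheses of \cite{PW}, we have identified the communication weights that can be placed inside a pair-dependent fading memory without losing unconditional convergence. They are the weights with $r\psi(r)$ nondecreasing for consensus, the nonintegrable weights for flocking on the line, and the constants for flocking in higher dimensions.

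The counterexamples use kernels chosen in terms of $\psi$, most or all of which have a memory much longer than the period of the motion. They do not decide what happens for a prescribed family of kernels. We have not studied the stability of the periodic solutions, and it would be interesting to know whether convergence can fail on an open set of histories. We also do not know the least number of agents needed in Theorem \ref{thm:plane}, or whether the number in Theorem \ref{thm:V}(ii) can be bounded independently of $\psi$.

\end{document}
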